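# When Can the Regret Term Be Dropped? Tight Bounds for Robust Approximation under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust approximation algorithm returns a solution whose weight, in every scenario, is at most a constant times the optimum plus a constant times the minimal regret. We ask what can be computed when the additive term is unnecessary, that is, when some solution is within a factor $a$ of the optimum in every scenario. The three NP-hard problems with known robust approximations give three different answers. Unless P = NP, the best factor attainable in polynomial time is $\Theta(a)$ for Weighted $k$-Set Cover with $k$ fixed, $\Theta(a\log a)$ for TSP, and $\Theta(a^2)$ for Steiner Tree. No problem with a constant-factor robust approximation is worse than quadratic. For matroid bases the answer is $\Theta(a^{3/2})$, unconditionally. We also show that the approximation threshold of the min-max relative regret spanning tree problem is $\Theta(\log n)$, whereas its absolute regret version has a 2-approximation. All of our algorithms extend to the full trade-off between the multiplicative and additive terms.

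## 1 Introduction

In the interval uncertainty model, we must choose a solution knowing only that the weight vector $w$, called the *scenario*, lies in a box $[\ell,u]$. The solution is then compared with the optimum $\mathrm{opt}_w$ of that scenario. The comparison can be a difference or a quotient, and the two can lead to very different decisions.

Suppose that a courier can take a road, which needs between 1 and 300 minutes, or a ferry, which needs exactly 100. The ferry loses at most 99 minutes against the better option and the road up to 200, so the ferry has the smaller regret. However, the road is never more than 3 times slower than the better option, while the ferry can be 100 times slower.

Ganesh, Maggs and Panigrahi [6] call a solution $S$ an *$(\alpha,\beta)$-robust approximation* if $w(S)\le\alpha\,\mathrm{opt}_w+\beta\,\mathrm{MR}$ in every scenario, where $\mathrm{MR}$ is the minimal regret. They obtained constant factors for TSP and Steiner Tree. Klasing, Mömke and Naquin [11] turned their method into a framework for local search algorithms, and added Weighted $k$-Set Cover to the list. They note that one cannot ask for $\beta=0$ and a constant $\alpha$ on all instances.

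On a given instance, however, the additive term may be unnecessary. The ferry is $(1,1)$-robust, but the road is $(3,0)$-robust. We therefore ask: *can an algorithm pay only the additive term that the instance needs?* For $a\ge1$, let

$$\mathrm{MR}_a=\min_S\ \max_{w\in[\ell,u]}\big(w(S)-a\,\mathrm{opt}_w\big)^+,$$

so that $\mathrm{MR}_1=\mathrm{MR}$. A polynomial-time algorithm has *loss* $C(a)$ if, given an instance and $a$, it returns a solution $S$ with

$$w(S)\le C(a)\,\big(a\,\mathrm{opt}_w+\mathrm{MR}_a\big)\qquad\text{for all }w\in[\ell,u].$$

The *ratio* $\rho(S)\in[1,\infty]$ is the least $b\ge1$ such that $w(S)\le b\,\mathrm{opt}_w$ in every scenario. Let $\rho^*=\min_S\rho(S)$. Then $\mathrm{MR}_a=0$ exactly when $\rho^*\le a$. An *$(a\to b)$-algorithm* returns a solution of ratio at most $b$ whenever $\rho^*\le a$. Loss $C(a)$ gives an $(a\to aC(a))$-algorithm, and our lower bounds hold even for this weaker task.

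**Our contributions.** We determine the best loss, up to constant factors, for five problems. In the table, $a$ is a sufficiently large constant. The second and fourth rows assume P ≠ NP.

| Problem | Best loss | Best $b$ in polynomial time |
|---|---|---|
| Weighted $k$-Set Cover, $k$ fixed | $\Theta(1)$ | $\Theta(a)$ |
| Spanning Tree, TSP | $\Theta(\log a)$ | $\Theta(a\log a)$ |
| Matroid Basis (independence oracle) | $\Theta(\sqrt a)$ | $\Theta(a^{3/2})$ |
| Steiner Tree | $\Theta(a)$ | $\Theta(a^2)$ |

(1) Every constant-factor robust approximation gives a loss linear in $a$. Steiner Tree, which has such an approximation [6], shows that this is best possible.

**Theorem 1.** *A linear selection problem with an $(\alpha,\beta)$-robust approximation algorithm has an algorithm of loss $\alpha+\beta(a+1)$. For every fixed $a>50$ and $b<a^2/50$, Steiner Tree has no polynomial-time $(a\to b)$-algorithm unless P = NP.*

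(2) Matroid exchange reduces the loss to a square root.

**Theorem 2.** *Matroid Basis has an algorithm of loss $6\sqrt a+8$. For every fixed $a\ge36$, a randomized $(a\to a^{3/2}/27)$-algorithm that succeeds with probability $1/2$ needs $2^{\Omega(n/a)}$ independence queries on matroids with $n$ elements.*

(3) For graphic matroids the loss is logarithmic. Here $n$ is the number of edges.

**Theorem 3.** *Spanning Tree has an algorithm of loss $31+15\ln\min\{a,n\}$, and a tree of ratio $O(\log n)\,\rho^*$ can be found in polynomial time. Unless P = NP, there is a constant $c>0$ such that no polynomial-time algorithm guarantees ratio $c\ln n\cdot\rho^*$, and there is no polynomial-time $(a\to ca\ln a)$-algorithm for any sufficiently large fixed $a$. The same statements hold for TSP, with other constants.*

(4) For Weighted $k$-Set Cover, the loss does not depend on $a$. Let $H_k$ be the $k$-th harmonic number.

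**Theorem 4.** *Weighted $k$-Set Cover has an algorithm of loss $k+(2k+1)H_k^2$.*

The case $a=1$ of Theorem 4 already improves both factors in the $(O(H_k^4k^2),O(H_k^3k))$ guarantee of [11]. We also show that $\rho^*$ has no constant-factor approximation for Shortest Path (Proposition 10).

**Structure of the paper.** Section 2 fixes notation, and Section 3 gives the general reduction. Section 4 contains the algorithms for matroids, spanning trees and TSP. The lower bounds are in Section 5, with one lemma deferred to the appendix. Section 6 treats Weighted $k$-Set Cover.

**Related Work.** Both criteria in the courier's example are classical [12]. For absolute regret, solving the midpoint scenario exactly gives a 2-approximation [9]. Kasperski and Zieliński [10] recently proved constant-factor hardness results for that criterion, including a factor of about $1.0025$ for spanning trees.

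The quantity $\rho(S)-1$ is known as the maximum relative regret of $S$; our approximation factors refer to $\rho(S)$. Averbakh [2] gave structural, algorithmic and complexity results for this criterion with interval data, and Becker, Halffmann and Schöbel [3] study transformations of the uncertainty set that preserve it. We know of no earlier approximation guarantee or superconstant hardness for $\rho^*$ in the problems above.

Several of our tools are borrowed. The auxiliary weights of Section 4.2 are a variant of the derived instances used for separation in [6]. Our spanning tree results go through the minimum label spanning tree problem, whose connection with Set Cover appears in [13]. The oracle bound uses the hidden random set method, as in Svitkina and Fleischer [17]. The appendix combines the set system of Lund and Yannakakis [14] with a recursive composition in the manner of Halperin and Krauthgamer [8].

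## 2 Regret beyond a multiplicative factor

As in [11], an instance of a *linear selection problem* has a ground set $\Omega$ of size $n$ and a nonempty family of solutions $S\subseteq\Omega$ that does not depend on the weights. We write $c(S)=\sum_{e\in S}c_e$ and $\mathrm{opt}_c=\min_Sc(S)$ for every vector $c\ge0$. The bounds $0\le\ell\le u$ and the parameter $a\ge1$ are rational.

Input graphs are undirected and connected, and may have parallel edges. As in [6], a TSP solution is a closed walk visiting every vertex, and its edges are counted with multiplicity.

In the analysis of our algorithms, $M$ is a solution attaining $\mathrm{MR}_a$, and

$$B=a\,\mathrm{opt}_\ell+\mathrm{MR}_a .$$

The algorithms know neither $M$ nor $B$. Since $B\le a\,\mathrm{opt}_w+\mathrm{MR}_a$ in every scenario, a bound $w(S)\le C_1a\,\mathrm{opt}_w+C_2B$ proves loss $C_1+C_2$. We use only the following two properties of $M$.

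**Lemma 5.** *We have $\ell(M)\le B$, and $u(M\setminus T)\le a\,\ell(T)+\mathrm{MR}_a$ for every solution $T$.*

*Proof.* For the first inequality, use the scenario $\ell$. For the second, let $w$ equal $\ell$ on $T$ and $u$ elsewhere. Then $u(M\setminus T)\le w(M)$ and $\mathrm{opt}_w\le\ell(T)$. ∎

## 3 A robust approximation gives linear loss

*Proof of the upper bound in Theorem 1.* Run the robust approximation algorithm on the intervals given by $\ell'=a\ell$ and $u'=u+(a-1)\ell$, and return its output $S$. For every $w'\in[\ell',u']$ and every solution $T$, Lemma 5 gives

$$\begin{aligned}w'(M)-w'(T)&\le u'(M\setminus T)-\ell'(T\setminus M)\\&\le u(M\setminus T)+a\,\ell(M)-a\,\ell(T)\le(a+1)B.\end{aligned}$$

So the new instance has minimal regret at most $(a+1)B$.

Given $w\in[\ell,u]$, the vector $w'=w+(a-1)\ell$ lies in $[\ell',u']$ and satisfies $w\le w'\le aw$. Therefore

$$w(S)\le w'(S)\le\alpha a\,\mathrm{opt}_w+\beta(a+1)B.\qquad∎$$

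## 4 The matroid case

In this section, the solutions are the bases of a matroid. We start from a basis that is optimal for $\ell$, and repeatedly discard elements whose upper bounds are large compared with the cost of replacing them. Each round discards little of $M$. General matroids need about $\sqrt a$ rounds. In a graph, one round leaves a covering problem in which a logarithmic factor is attainable.

### 4.1 Prerequisites

We use three standard facts.

- **Multiple exchange** [7]. If $L,T$ are bases and $D\subseteq L\setminus T$, there is $D'\subseteq T\setminus L$ such that $(L\setminus D)\cup D'$ and $(T\setminus D')\cup D$ are both bases.
- **Greedy covering** [18]. Let $f$ be an integer-valued, monotone submodular function with $f(\varnothing)=0$, on items with nonnegative prices. Suppose that $f(\{i\})\le m$ for every item, where $m\ge1$. Then the greedy algorithm finds a set attaining the maximum of $f$, at a price within a factor $1+\ln m$ of the cheapest such set.
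- **Kruskal's formula.** Let $\kappa$ count connected components, always on the full vertex set. The minimum weight of a spanning tree is
$$\mathrm{opt}_c=\int_0^\infty\big(\kappa(\{e:c_e\le t\})-1\big)\,dt.\tag{1}$$

The edges of a graph $\Gamma$ that lie on some cycle are partitioned into *series classes*: two edges are in the same class if they lie on exactly the same cycles. For a set $Y$ of edges of $\Gamma$, let

$$\nu_\Gamma(Y)=|Y|-\kappa(\Gamma-Y)+\kappa(\Gamma).$$

This is the cographic rank of $Y$. The next lemma is the usual sparsity bound for cographic matroids. The graph need not be connected.

**Lemma 6.** *If $Y$ meets exactly $q$ series classes of $\Gamma$, then $q/3\le\nu_\Gamma(Y)\le q$.*

*Proof.* Delete the edges of $Y$ one at a time. Then $\nu_\Gamma(Y)$ counts those that lie on a cycle when they are deleted. Once one edge of a class is deleted, the others lie on no cycle. This proves the upper bound, and shows that $\nu_\Gamma$ is monotone.

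For the lower bound, we may thus assume that $Y$ consists of $q$ edges from distinct classes. Contract all other edges. Every cut of the resulting graph is a cut of $\Gamma$, and a cycle meets a cut in an even number of edges. Hence no cut of the contracted graph has exactly one or two edges.

So every vertex in a component with at least two vertices has degree at least three, and there are at most $2q/3$ such vertices. It follows that $\kappa(\Gamma-Y)-\kappa(\Gamma)\le2q/3$. ∎

### 4.2 The peeling algorithm

Let $L$ be a basis of minimum $\ell$-weight, and set $X_0=L$. For $i\ge0$, let $T_i$ be a basis minimizing

$$2a\,\ell(T)+u(T\cap X_i),$$

and set $X_{i+1}=X_i\cap T_i$. Each step is one minimum-weight basis computation. With fixed tie-breaking, the sequence is constant after at most $n$ steps.

**Lemma 7.** *For every $i\ge0$ and every scenario $w$:*

1. *$u\big(M\cap(X_i\setminus X_{i+1})\big)\le2B$, and $u(M\setminus X_i)\le(2i+1)B$;*
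2. *$u(X_1\setminus M)\le4aB$;*
3. *$w(X_i)\le3a\,\mathrm{opt}_w+u(X_i\setminus X_{i+1})$.*

*Proof.* (1) Let $D=M\cap(X_i\setminus X_{i+1})$, a subset of $L\setminus T_i$. Take $D'\subseteq T_i\setminus L$ by multiple exchange. Comparing $T_i$ with $(T_i\setminus D')\cup D$ gives

$$2a\,\ell(D')\le2a\,\ell(D)+u(D).$$

The basis $(L\setminus D)\cup D'$ avoids $D$, so Lemma 5 gives

$$u(D)\le B+a\big(\ell(D')-\ell(D)\big)\le B+u(D)/2.$$

Thus $u(D)\le2B$. Lemma 5 also gives $u(M\setminus X_0)\le B$, and the second claim follows by summing.

(2) Comparing $T_0$ with $M$ gives $u(X_1)\le2a\,\ell(M)+u(M\cap X_0)$. Subtracting $u(M\cap X_1)$ and using (1), we get $u(X_1\setminus M)\le2aB+2B\le4aB$.

(3) Let $T$ be optimal for $w$. Comparing $T_i$ with $T$ gives $u(X_i\setminus T)\le u(X_i\setminus T_i)+2a\,\ell(T)$. Now use $w(X_i)\le w(T)+u(X_i\setminus T)$. ∎

*Proof of the upper bound in Theorem 2.* Let $q=\lceil\sqrt a\rceil$. By parts (1) and (2) of Lemma 7,

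$$\sum_{i=1}^qu(X_i\setminus X_{i+1})\le4aB+2qB.$$

Choose the index $i\in\{1,\dots,q\}$ with the smallest term. That term is at most $(4\sqrt a+2)B$. Return a basis $S$ minimizing $u(S\setminus X_i)$. Then

$$u(S\setminus X_i)\le u(M\setminus X_i)\le(2\sqrt a+3)B.$$

By part (3),

$$w(S)\le w(X_i)+u(S\setminus X_i)\le3a\,\mathrm{opt}_w+(6\sqrt a+5)B.\qquad∎$$

### 4.3 The algorithm for spanning trees

Let $X=X_1$. For $t\ge0$, let $G_t$ be the spanning subgraph with edge set $\{e:a\ell_e\le t\}$. For $e\in X$ with $u_e>0$, its *scale* $s_e$ is the unique number $2^j$, $j\in\mathbb Z$, in $(u_e/4,u_e/2]$. An edge $e\in X$ is *free* if $u_e=0$ or if it lies on no cycle of $G_{s_e}$.

We partition all remaining edges into priced *bundles*.

- Each edge $e\notin X$ is a bundle by itself, of price $u_e$.
- Two non-free edges of $X$ are in the same bundle if they have the same scale $s$ and lie in the same series class of $G_s$. This bundle has scale $s$ and price $4s$.

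Let $p(S)$ be the total price of the bundles that meet an edge set $S$. A bundle is charged once, however many of its edges are used. The reason is that a competing tree made of edges of $G_s$ can avoid at most one edge of a series class.

> **Algorithm BundleTree**
>
> 1. Compute $X$, the free edges and the bundles.
> 2. Take all free edges, and buy every bundle with more than $a$ edges.
> 3. While the chosen edges do not connect the graph, buy a bundle with the least price per unit decrease in the number of components.
> 4. Return any spanning tree $S$ contained in the chosen edges.

### 4.4 Analysis of the algorithm

The prices bound the weight of every edge set from above, and they are small on $M$.

**Lemma 8.** *(a) Every edge set $S$ satisfies $w(S)\le p(S)+8a\,\mathrm{opt}_w$ in every scenario $w$. (b) We have $p(M)\le15B$.*

*Proof.* (a) The edges of $S\setminus X$ are paid for by their own bundles. For the others, let $Y_t=\{e\in S\cap X:w_e>4t\}$, so that $w(S\cap X)=4\int_0^\infty|Y_t|\,dt$. Let $q_t$ be the number of series classes of $G_t$ that meet $Y_t$. By Lemma 6,

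$$|Y_t|\le|Y_t\setminus G_t|+\big(\kappa(G_t-Y_t)-1\big)+q_t.$$

We integrate the three terms separately.

An edge $e$ is outside $G_t$ only for $t<a\ell_e$. Since $X\subseteq L$, the first term contributes at most $a\,\ell(L)\le a\,\mathrm{opt}_w$.

The graph $G_t-Y_t$ contains every edge with $aw_e\le t$. By (1), the second term contributes at most $a\,\mathrm{opt}_w$.

For the third term, suppose that $e\in Y_t$ lies on a cycle of $G_t$. Then $s_e>u_e/4>t$, so $G_t\subseteq G_{s_e}$ and $e$ belongs to a bundle of scale greater than $t$. Two such edges in one bundle lie on the same cycles of $G_t$. Hence $q_t$ is at most the number of bundles in $X$ that meet $S$ and have scale greater than $t$. This gives $4\int_0^\infty q_t\,dt\le p(S\cap X)$, and (a) follows.

(b) Let $A_t=\{e\in M:a\ell_e\le t<u_e\}$. Define $h_e=(u_e-a\ell_e)^+$ for $e\in M$ and $h_e=0$ otherwise. Let $T$ be a minimum spanning tree for $c=a\ell+h$.

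We have $\int_0^\infty|A_t|\,dt=h(M)$, and the edges with $c_e\le t$ are those of $G_t-A_t$. Applying (1) to $c$ and to $a\ell$, and then Lemma 5, we obtain

$$\begin{aligned}\int_0^\infty\nu_{G_t}(A_t)\,dt&=h(M)-c(T)+a\,\mathrm{opt}_\ell\\&=h(M\setminus T)-a\,\ell(T)+a\,\mathrm{opt}_\ell\le B.\end{aligned}\tag{2}$$

Suppose that $M$ meets $m_s$ bundles of scale $s$, and choose one edge of $M$ from each. For $t\in[s,2s)$, these edges belong to $A_t$, since they satisfy $a\ell_e\le s$ and $u_e\ge2s$. They lie in distinct series classes of $G_s$. They therefore lie in distinct series classes of $G_t$, which contains all cycles of $G_s$.

By Lemma 6, $\nu_{G_t}(A_t)\ge m_s/3$ on $[s,2s)$. These intervals are disjoint for different scales, so (2) gives $\sum_ss\,m_s\le3B$. Finally, by Lemma 7,

$$p(M)=u(M\setminus X)+4\sum_ss\,m_s\le3B+12B.\qquad∎$$

*Proof of the upper bounds in Theorem 3.* A bundle $A$ bought in Step 2 has more than $a\ge1$ edges, so it lies in $X$. If its scale is $s$, then $u(A)\ge2sa$, and its price is at most $2u(A)/a$. The bundles of Step 2 that avoid $M$ therefore cost at most $2u(X\setminus M)/a\le8B$ in total, by Lemma 7.

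Step 3 is greedy covering for the graphic rank function, after contracting the edges of Step 2. Each remaining bundle has rank at most $\min\{a,n\}$, and the remaining bundles that meet $M$ suffice to connect the graph. Thus

$$p(S)\le8B+\big(1+\ln\min\{a,n\}\big)\,p(M).$$

Lemma 8 now gives loss $C(a)=31+15\ln\min\{a,n\}$.

Next, we approximate $\rho^*$ without knowing it. For $b\ge1$ and trees $S,T$, the maximum of $w(S)-b\,w(T)$ is attained when $w$ equals $\ell$ on $T$ and $u$ elsewhere. Hence $\rho(S)\le b$ if and only if

$$u(S)\le\min_T\big[(u-\ell)(S\cap T)+b\,\ell(T)\big].$$

This can be tested with one minimum spanning tree computation. It also shows that a finite ratio is at most $\max\{1,u(\Omega)/\ell_{\min}\}$, where $\ell_{\min}$ is the least positive entry of $\ell$. (If $\ell=0$, a finite ratio equals 1.)

Run BundleTree for $a=1,2,4,\dots$ up to twice this bound, and stop as soon as the output has ratio at most $aC(a)$. If $\rho^*$ is finite, this happens for some $a<2\rho^*$. Otherwise, any tree will do.

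For TSP, the optimum lies between the minimum spanning tree weight and twice that weight. Every tour contains a spanning tree, so $\mathrm{MR}_{2a}$ for Spanning Tree is at most $\mathrm{MR}_a$ for TSP. Doubling the tree computed with parameter $2a$ therefore gives loss $4C(2a)$.

Likewise, a tree of ratio $b$ gives a tour of ratio at most $2b$, and a tour of ratio $b$ gives a tree of ratio at most $2b$. This transfers the approximation of $\rho^*$ to TSP, and also the lower bounds of Section 5.2. ∎

## 5 Lower bounds

For any solutions $M,T$ and any scenario, $w(M)\le w(T)+u(M\setminus T)$. We can thus certify a small ratio by the implication

$$u(M\setminus T)\le h\,\ell(T)\ \text{ for all solutions }T\quad\Longrightarrow\quad\rho(M)\le1+h.\tag{3}$$

### 5.1 Matroids

*Proof of the lower bound in Theorem 2.* Let $g=\lfloor\sqrt a/2\rfloor\ge3$, so that $4g^2\le a<9g^2$. For a large integer $m$, the ground set consists of:

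- a set $L$ of $g^2m$ elements with interval $[0,g^2]$;
- a set $K$ of $g^2m-2gm$ elements with interval $[1,1]$;
- an element $z$ with interval $[m,m]$, which belongs to every basis.

Put $r=g^2m-gm$. Let $\mathcal U$ be the uniform matroid of rank $r$ on $L\cup K$, with $z$ added as a coloop. For $R\subseteq L$ of size $gm$, let $\mathcal M_R$ be obtained by also requiring each independent set $I$ to satisfy

$$|I\cap(L\setminus R)|\le r-gm+2m.$$

This is a laminar matroid, and $M=R\cup K\cup\{z\}$ is one of its bases. Every basis $T$ of $\mathcal M_R$ has $|T\cap(R\cup K)|\ge gm-2m$, so

$$|R\setminus T|\le2m+|T\cap K|\le2\ell(T).$$

Also $|K|\le g^2\ell(T)$. Thus $u(M\setminus T)\le3g^2\ell(T)$, and (3) gives $\rho^*\le4g^2\le a$.

Choose $R$ uniformly at random. For a fixed $D\subseteq L$ of size $gm$, the hypergeometric variable $|D\cap R|$ has mean $m$. By the Chernoff bound, it exceeds $2m$ with probability at most $e^{-m/3}$. When it does not, $L\setminus D$ satisfies the additional constraint.

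If $I$ is independent in $\mathcal U$, then $I\cap L\subseteq L\setminus D$ for some such $D$. So a fixed query distinguishes $\mathcal M_R$ from $\mathcal U$ with probability at most $e^{-m/3}$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and let $S$ be its output on $\mathcal U$. We may assume that $S$ is a basis of $\mathcal U$, as otherwise it is not a basis of any $\mathcal M_R$. Then $|S\cap L|\ge r-|K|=gm$. Fix $D\subseteq S\cap L$ of size $gm$.

With probability at least $1-(Q+1)e^{-m/3}$, the algorithm also outputs $S$ on $\mathcal M_R$, and $(L\setminus D)\cup\{z\}$ is a basis of $\mathcal M_R$. In that event, take the scenario equal to $u$ on $D$ and $\ell$ elsewhere. It has $w(S)\ge g^3m$ and $\mathrm{opt}_w=m$, so $\rho(S)\ge g^3>a^{3/2}/27$.

Success probability $1/2$ therefore requires $Q+1\ge e^{m/3}/2$. Since $n\le am$, the claim follows. ∎

### 5.2 Spanning trees

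Our graph constructions use *decoys*. These are edges with interval $[0,U]$, where $U=\theta W$, the number $W$ is the sum of the upper bounds of all other edges, and $\theta$ is a parameter. The other edges will always contain a solution. The scenario $u$ then shows that any solution containing a decoy has ratio at least $\theta$.

We reduce from Dominating Set. It is NP-hard to approximate within $c_0\ln|V|$ for some constant $c_0>0$ [16]. For every sufficiently large fixed $\Delta$, it is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ on graphs of maximum degree at most $\Delta$ [4].

*Proof of the lower bounds in Theorem 3.* Take a graph on a vertex set $V$, with maximum degree at most $\Delta$ and domination number $F$. We may assume that $F$ is known, by trying every value and keeping the smallest dominating set found.

Put $g=(\Delta+1)^2$. Let $I$ be the set of pairs $(v,j)$ such that $v$ dominates $j$. Then $|I|\le(\Delta+1)|V|\le gF$.

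The new graph has vertices $o$ and $z$, the vertices $j\in V$, and two vertices $x_{vj},y_{vj}$ for each pair in $I$. Its edges are:

- an edge $oz$ with interval $[F,F]$;
- *unit* edges $ox_{vj}$ and $y_{vj}j$ with interval $[1,1]$;
- *risky* edges $x_{vj}y_{vj}$ with interval $[0,g]$;
- a decoy $oj$ for each $j\in V$;
- for each $v\in V$, decoys that link $o$ and all the risky edges $x_{vj}y_{vj}$ into one cycle $C_v$.

We set $\theta=g|V|$.

*There is a tree of ratio at most $4g$.* Let $M$ consist of $oz$, all unit edges, and one risky edge $x_{vj}y_{vj}$ for each $j$, with $v$ in a fixed minimum dominating set. This is a spanning tree.

Let $T$ be any spanning tree, and suppose that it omits $m_v$ risky edges of $C_v$. Deleting these edges from $C_v$ leaves $(m_v-1)^+$ paths that avoid $o$. The tree $T$ must leave the vertex set of each such path by a unit edge. Each unit edge has only one endpoint of the form $x_{vj}$ or $y_{vj}$, so these unit edges are distinct. Hence

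$$\ell(T)\ge F+\sum_v(m_v-1)^+.$$

The risky edges of $M$ lie on at most $F$ cycles, so $T$ omits at most $\ell(T)$ of them. Therefore $u(M\setminus T)\le g\,\ell(T)+2|I|\le3g\,\ell(T)$, and $\rho^*\le4g$ by (3).

*Every tree $S$ yields a dominating set of size at most $\rho(S)F/g$.* If $S$ contains a decoy, take $V$. Otherwise, let $Z$ be the set of $v$ for which $S$ contains a risky edge of $C_v$. To connect $j$ to $o$, the tree must contain some edge $x_{vj}y_{vj}$. So $Z$ is dominating.

For each $v\in Z$, give weight $g$ to one risky edge of $S$ on $C_v$, and leave all other edges at their lower bounds. The edges of weight zero still connect all vertices except $z$. Thus $\mathrm{opt}_w=F$ and $w(S)\ge g|Z|$, as required.

Consequently, a $C$-approximation of $\rho^*$ gives a $4C$-approximation for Dominating Set. Since $n=O(|V|^2)$, this proves the $\Omega(\log n)$ bound.

For fixed $a$, take $\Delta=\lfloor\sqrt a/2\rfloor-1$, so that $4g\le a<9g$. An $(a\to b)$-algorithm then approximates Dominating Set within $b/g<9b/a$. Hence $b=\Omega(a\log a)$ unless P = NP. ∎

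### 5.3 Steiner trees

With Steiner vertices, we can force a solution to contain a path and penalize it for repeating edge colors. We reduce from the following gap problem, whose hardness is proved in Appendix A.

**Lemma 9.** *Fix $\varepsilon>0$. Consider graphs with edges colored from a palette of $N$ colors, and with two vertices $o,d$ such that every simple $o$–$d$ path has exactly $N$ edges. It is NP-hard to distinguish between the following cases.*

- *Yes: some simple $o$–$d$ path uses all $N$ colors.*
- *No: every simple $o$–$d$ path uses at most $\varepsilon N$ colors.*

*Proof of the lower bound in Theorem 1.* Let $g=a/5$, and take an instance of Lemma 9 with $\varepsilon=1/g$. Replace each edge by a path of three edges. The two outer edges are unit edges, with interval $[1,1]$. The middle edge is risky, with interval $[0,g]$, and inherits the color.

The terminals are $o$, $d$, a new vertex $z$, and a new vertex $v_c$ for each color $c$. We add:

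- an edge $oz$ with interval $[N/g,N/g]$;
- a decoy $od$;
- a unit edge $ov_c$ for each color $c$;
- for each color $c$, decoys that link all risky edges of that color into one $o$–$v_c$ path $Q_c$.

We set $\theta=g^2$.

In the Yes case, let $M$ consist of $oz$, all edges $ov_c$, and the subdivided path that uses every color. It has $3N$ unit edges and exactly one risky edge $e_c$ of each color.

Suppose that a Steiner tree $T$ omits $e_c$. Then $T$ must leave the component of $Q_c-e_c$ containing $v_c$ by a unit edge. The sets $V(Q_c)\setminus\{o\}$ are disjoint, and each unit edge has exactly one endpoint in their union. So $T$ omits at most $\ell(T)$ of the edges $e_c$. Since $\ell(T)\ge N/g$, we get

$$u(M\setminus T)\le g\,\ell(T)+3N\le4g\,\ell(T).$$

By (3), $\rho^*\le5g=a$.

Now let $S$ be any solution of ratio less than $g^2/2=a^2/50$. It contains no decoy, so it contains the subdivision of a simple $o$–$d$ path $P$ of the colored graph. Suppose that $P$ uses at most $N/g$ colors. Give weight $g$ to its $N$ risky edges, and leave all other edges at their lower bounds. Then $w(S)\ge gN$.

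A competing tree uses $oz$, the decoy $od$, the edge $ov_c$ for each color on $P$, and the path $Q_c$ for every other color. Its weight is at most $2N/g$. This gives $\rho(S)\ge g^2/2$, a contradiction.

So in the Yes case, an $(a\to b)$-algorithm with $b<a^2/50$ produces a path with more than $\varepsilon N$ colors. In the No case, there is no such path. ∎

A variant with two terminals separates the ratio from the absolute regret for Shortest Path as well.

**Proposition 10.** *Unless P = NP, there is no constant $C$ for which a path of ratio at most $C\rho^*$ can always be found in polynomial time.*

*Proof.* Take an instance of Lemma 9 with $\varepsilon<1/(8C)$, and let $g=N/\varepsilon$. Subdivide the edges as above, with interval $[N,N]$ on the outer edges and $[0,g]$ on the risky edges.

Number the colors from $1$ to $N$. Let $v_0=o$ and $v_N=d$, and add vertices $v_1,\dots,v_{N-1}$. Join $v_{c-1}$ to $v_c$ in two ways: by a path $Q_c$ made of decoys and all risky edges of color $c$, and by a *bypass* edge with interval $[1,U]$. Bypasses count as decoys, and $\theta=g/\varepsilon$. Add a pendant edge $zo$ with interval $[\varepsilon N,\varepsilon N]$. The solutions are the simple $z$–$d$ paths.

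In the Yes case, let $M$ follow the path that uses every color. A path $T$ omits at most $\ell(T)$ risky edges of $M$: either it uses an outer edge, of weight $N$, or it pays for one bypass per omitted risky edge. Hence $u(M\setminus T)\le g\,\ell(T)+2N^2\le3g\,\ell(T)$, and $\rho^*\le4g$.

Now take a decoy-free path with at most $\varepsilon N$ colors. Raise its risky edges to $g$ and leave the rest at their lower bounds. It then weighs at least $gN$, while bypassing its colors gives a path of weight at most $2\varepsilon N$. Its ratio is thus at least $g/(2\varepsilon)>4Cg$. So in the Yes case, a $C$-approximation is decoy-free and uses more than $\varepsilon N$ colors. ∎

## 6 Weighted $k$-Set Cover

Here $\Omega$ is a family of sets, each containing at most $k$ points, and a solution is a subfamily covering all points. The greedy algorithm is an $H_k$-approximation for any fixed weights [5]. We charge each set only for the part of its upper bound that exceeds $a$ times the cost of replacing it.

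*Proof of Theorem 4.* Let $L$ be a greedy cover for $\ell$. Assign each point $j$ to a set $\sigma(j)\in L$ containing it. Let $\tau(j)$ be a set of least $\ell$-weight among the other sets of $\Omega$ containing $j$. If there is none, put $\ell_{\tau(j)}=\infty$. Define

$$p_s=\sum_{j:\sigma(j)=s}\ell_{\tau(j)},\qquad c_s=(u_s-ap_s)^+.$$

The algorithm returns a greedy cover $S$ for the weights $c$.

We first bound $c(M)$. Form a directed graph on $\Omega$ with an arc from $\sigma(j)$ to $\tau(j)$ whenever the latter exists. All out-degrees are at most $k$, so every subgraph has a vertex of total degree at most $2k$. The graph therefore has a proper coloring with $2k+1$ colors.

Let $D$ consist of the sets $s\in M$ of one color that have $c_s>0$. Then

$$T=(L\setminus D)\cup\{\tau(j):\sigma(j)\in D\}$$

is a cover disjoint from $D$, and $\ell(T)\le H_k\,\mathrm{opt}_\ell+p(D)$. Lemma 5 gives $c(D)=u(D)-a\,p(D)\le H_kB$. Summing over the colors,

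$$c(S)\le H_k\,c(M)\le(2k+1)H_k^2B.$$

Now fix a scenario $w$, and let $\mu_j$ be the least $w$-weight of a set containing $j$. Each set of an optimal cover has at most $k$ points, so $\sum_j\mu_j\le k\,\mathrm{opt}_w$. The choice of $\tau(j)$ gives $\min\{w_{\sigma(j)},\ell_{\tau(j)}\}\le\mu_j$. Hence, for every set $s$,

$$w_s\le c_s+\min\{w_s,ap_s\}\le c_s+a\sum_{j:\sigma(j)=s}\mu_j.$$

Summing over $s\in S$ yields $w(S)\le ka\,\mathrm{opt}_w+(2k+1)H_k^2B$. ∎

For $k\ge2$, no $(a\to b)$-algorithm has $b<a$. Indeed, give the sets $\{1\}$ and $\{1,2\}$ the interval $[1,a]$, and give $\{2\}$ weight zero. This instance has $\rho^*=a$.

## 7 Conclusion

All five problems in our table have constant-factor robust approximations, yet the cost of dropping the regret term grows at four different rates. In particular, the local search conditions of [11] do not imply constant loss unless P = NP, since single-edge swaps on spanning trees satisfy them.

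Two questions remain. For Shortest Path, the midpoint algorithm and Theorem 1 give loss $O(a)$, and Proposition 10 excludes a constant, but we do not know the right order. It would also be useful to have a condition on the moves of a local search that guarantees constant loss, with Weighted $k$-Set Cover as a special case.

## Appendix A. Proof of Lemma 9

A Label Cover instance consists of a bipartite graph $(V_1\cup V_2,A)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f\in A$. A labeling $\lambda$ satisfies $f=vv'$, where $v\in V_1$, if $\pi_f(\lambda(v))=\lambda(v')$.

We use the PCP theorem and parallel repetition [1, 15] in the following form. For every $\eta>0$, there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

Set $J=\lceil2/\varepsilon\rceil$, $\eta=1/(2J^2)$ and $\delta=4^{-J}/2$.

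**The base graph.** The colors are the $N_1=|A|\,2^{|\Sigma|}$ pairs $(f,y)$ with $f\in A$ and $y\in\{0,1\}^\Sigma$. For each vertex $v$ and label $\sigma$, create a path with one edge of each color $(f,y)$ such that $f$ is incident to $v$ and

$$y_{\pi_f(\sigma)}=0\ \text{ if }v\in V_1,\qquad y_\sigma=1\ \text{ if }v\in V_2.$$

Put the $|\Sigma|$ paths of each vertex in parallel, and put the resulting blocks in series between $o$ and $d$. Call this graph $\Gamma_1$. Its simple $o$–$d$ paths correspond to labelings, and each has $N_1$ edges. A satisfying labeling gives a path that uses every color once.

Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges. We claim that any collection of at most $J$ simple $o$–$d$ paths misses at least a $\delta$ fraction of the colors.

The paths give each vertex $v$ a list $\Lambda_v$ of at most $J$ labels. If $\pi_f(\Lambda_v)$ meets $\Lambda_{v'}$, then labels chosen independently and uniformly from the lists satisfy $f=vv'$ with probability at least $1/J^2$. By the choice of $\eta$, the two sets are therefore disjoint for at least half of the edges. For such an edge, the color $(f,y)$ is missed whenever $y$ equals 1 on $\pi_f(\Lambda_v)$ and 0 on $\Lambda_{v'}$. At least a $4^{-J}$ fraction of the vectors $y$ have this property, which proves the claim.

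**Composition.** Let $\Gamma_0$ be a single edge $od$, colored by the empty word. To obtain $\Gamma_{i+1}$, replace each edge of $\Gamma_i$ by a copy of $\Gamma_1$, and prefix the colors of the copy with the color of the replaced edge. Fix a constant $q$ with $(1-\delta)^q\le\varepsilon/2$, and output $\Gamma_q$.

This graph has polynomial size and a palette of $N=N_1^q$ colors. Each of its simple $o$–$d$ paths has $N$ edges. In the satisfiable case, following the satisfying labeling in every copy gives a path with all $N$ colors.

In the other case, fix a simple $o$–$d$ path $P_q$ in $\Gamma_q$, and let $P_i$ be its projection to $\Gamma_i$. Choose colors $c_1,\dots,c_q$ of $\Gamma_1$ independently and uniformly. Let $Z_i$ be the number of edges of $P_i$ with color $(c_1,\dots,c_i)$.

Each of these edges expands to a path with $N_1$ edges, so $(Z_i)$ is a nonnegative martingale with $Z_0=1$. By the maximal inequality, it ever exceeds $J$ with probability at most $1/J$.

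Condition on any $c_1,\dots,c_i$ for which $1\le Z_i\le J$. By the claim, $Z_{i+1}=0$ with probability at least $\delta$. Since zero is absorbing,

$$\Pr[Z_q>0]\le\frac1J+(1-\delta)^q\le\varepsilon.$$

The left-hand side is the fraction of the colors used by $P_q$. ∎
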